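\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ev}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\df}{\mathrm{df}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Minimax Regression over $L_p$-Fractional Sobolev Spaces\\ via Thresholded Laplacian Eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Balasubramanian and Polonik give the rate $n^{-2s/(2s+d)}$ for principal component regression on graph Laplacian eigenvectors, over an $L_2$-fractional Sobolev ball of known order $s\in(0,1)$ and known radius. They ask for an adaptive method, and for a theory in the larger $L_1$-fractional Sobolev spaces. We answer both questions. A single estimator built on the same graph attains the minimax in-sample risk, with the exact logarithmic factor, over every $L_p$-fractional Sobolev ball with $0<s<1$ and $1\le p\le2$. It uses no parameter of the ball. The rate is $n^{-2s/(2s+d)}$ if $s>d(1/p-1/2)$. Otherwise it is $(\log n/n)^{sp/d}$ for bounded functions and $n^{-sp/d}(\log n)^{1-p/2}$ without a bound. For every $p<2$, principal component regression misses these rates by a power of $n$, even when an oracle picks the number of eigenvectors. The main tool is a pointwise localization bound for spectral filters of the graph Laplacian, valid down to the connectivity scale.
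\end{abstract}

\section{Introduction}
A nonsmooth signal is usually irregular only on a small set, such as an edge or a spike. Regression on the first $K$ eigenvectors of a graph Laplacian cannot exploit this, because it smooths by the same amount everywhere. We show that the eigenvectors can nevertheless be used to adapt to such irregularity at the optimal rate.

We observe $Y_i=f(X_i)+\xi_i$, $i=1,\dots,n$. The $X_i$ are i.i.d.\ with an unknown density $g$ on an unknown $d$-dimensional set $\X$. The $\xi_i$ are i.i.d.\ $N(0,1)$ and independent of the design. The loss is $\|\hat f-f\|_n^2=n^{-1}\sum_i(\hat f_i-f(X_i))^2$. Our starting point is \cite[Theorem 3.1]{SBP}, which concerns principal component regression with fractional Laplacian eigenmaps (PCR-FLE) over the ball $H^s(\X;M)$, with $s$ and $M$ known. We treat the whole family $W^{s,p}(\X;M,B)$ of $L_p$-fractional Sobolev balls, where $B\in[1,\infty]$ is an optional bound on $|f|$. The class of \cite{SBP} is the case $p=2$, $B=\infty$. Put
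\begin{equation}\label{rate}
\nu:=\frac{p(2s+d)}{d},\qquad
\mathcal R_n:=\begin{cases}
M^2(M^2n)^{-\frac{2s}{2s+d}},&\nu>2,\\[3pt]
M^p\big(B\wedge\sqrt{\log n}\big)^{2-\nu}\big(\frac{\log n}{n}\big)^{\frac{sp}{d}},&\nu\le2.
\end{cases}
\end{equation}
The condition $\nu>2$ is equivalent to $s>d(1/p-1/2)$. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{main} shows that Thresholded Laplacian Eigenmaps (TLE) attain $\mathcal R_n$ without knowledge of $s,p,M,B$. The purely spectral version suffices if $\nu>2$ or $B<\infty$. A refinement of the highest frequency band, TLE$^+$, covers all cases at once.
\item Theorem~\ref{loc} shows that smooth spectral filters of the graph Laplacian are localized like wavelets. A bound of this form was conjectured by G\"obel, Blanchard and von Luxburg \cite[Section 3.2]{GBL}. We prove it for the unnormalized Laplacian of the $\epsilon$-graph, in all but a bounded number of top bands.
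\item Theorem~\ref{lower} shows that no estimator improves on $\mathcal R_n$. Theorem~\ref{pcr} shows that PCR-FLE is polynomially slower for every $p<2$, so a change of estimator is necessary.
\end{itemize}

\subsection{Literature review}
Green, Balakrishnan and Tibshirani \cite{GBT} proved that eigenmap regression is minimax over $L_2$-Sobolev classes of integer order. Shi, Balasubramanian and Polonik added weighted Laplacians and adaptation in \cite{SBP0}, and fractional orders in \cite{SBP}. Rosa and Rousseau \cite{RR} obtained adaptive rates, up to logarithms, for Bayesian eigenvector methods over H\"older classes. All of these results concern spatially homogeneous smoothness. For inhomogeneous smoothness, Sadhanala, Wang and Tibshirani \cite{SWT} showed that linear smoothers, eigenmaps included, fail over total variation classes on grids. Hu, Green and Tibshirani \cite{HGT} showed that graph total variation penalties attain $n^{-1/d}$, up to logarithms, for bounded functions of bounded variation under random design when $d\ge2$.

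Spectral graph wavelets were introduced in \cite{HVG}. The Parseval frame that we use, and the idea of soft thresholding it, come from \cite{GBL}, which builds on the continuum theory of \cite{CKP}. That paper proves an oracle inequality with a factor $\log n$, but gives no rate over a function class. As steps toward localization, G\"obel and Blanchard \cite{GB} established volume doubling and a local Poincar\'e inequality for random geometric graphs. Heat kernel bounds for such graphs appear in \cite{RR}. We know of no earlier minimax result for an eigenmap method on a random graph when $p<2$.

The exponents in \eqref{rate} are familiar from idealized models. See Donoho and Johnstone \cite{DJ94,DJ98} for sequence models and the failure of linear methods, and \cite{GL14,L15,ALM} for bounded functions of low regularity in density estimation and white noise. Our point is that the graph Laplacian attains them under random design, on an unknown support and with no logarithmic loss.

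Several of our tools are classical. The thresholds grow with the level as in Delyon and Juditsky \cite{DJu}, and the selection rule is that of Goldenshluger and Lepski \cite{GL11}. The localization proof combines Nash's argument \cite{Nash} with the finite propagation method of \cite{CGT,Carne}. We sum over scales by Hedberg's device \cite{Hed}.

\section{Preliminaries and Methodology}
\subsection{The Laplacian of the $\epsilon$-graph}
For a kernel $\eta$ and a bandwidth $\epsilon$, let $W$ have entries $w_{ik}=\eta(\|X_i-X_k\|/\epsilon)$, $1\le i,k\le n$. Let $D$ be diagonal with entries $d_i=\sum_kw_{ik}$. Set
\[
L:=\frac{D-W}{n\epsilon^{d+2}},\qquad \delta_i:=\frac{d_i}{n\epsilon^{d+2}},\qquad \delta_{\min}:=\min_i\delta_i .
\]
The matrix $F(L)$ is obtained by applying the function $F$ to the eigenvalues of $L$. The PCR-FLE estimator is $\Pi_KY$, where $\Pi_K$ is the orthogonal projection onto the first $K$ eigenvectors of $L^s$. These are also the first $K$ eigenvectors of $L$. We identify a function with the vector of its values at the design points.

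\subsection{Regression via thresholded Laplacian eigenmaps}\label{alg}
For an $n\times n$ matrix $S$, let $\sigma_i(S)$ be the Euclidean norm of its $i$-th row. Define the vector $\soft(S,t)$ by
\[
\soft(S,t)_i:=\operatorname{sgn}((SY)_i)\,\big(|(SY)_i|-t\,\sigma_i(S)\big)_+ .
\]
Fix a $C^\infty$ function $\alpha:\R\to[0,\pi/2]$ with $\alpha=0$ on $(-\infty,1/2]$ and $\alpha=\pi/2$ on $[1,\infty)$. The algorithm has four steps.
\begin{itemize}
\item[(1)] \emph{Split the spectrum into bands.} Let $J$ be the largest integer $j\ge0$ with $4^j\le\delta_{\min}/2$, or $J=0$ if there is none. With $\alpha_j=\alpha(4^{-j}L)$, put
\[
Q_0=\cos\alpha_0,\qquad Q_j=\cos\alpha_j\,\sin\alpha_{j-1}\quad(1\le j\le J),\qquad Q_{J+1}=\sin\alpha_J .
\]
Since $\cos\alpha_j\cos\alpha_{j-1}=\cos\alpha_{j-1}$, we have $\sum_{l\le j}Q_l^2=\cos^2\alpha_j$ for $j\le J$, and $\sum_{j\le J+1}Q_j^2=I$. Let $\df_j=\tr\cos^2\alpha_j\in[1,n]$.

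\item[(2)] \emph{Threshold the bands $0,\dots,J$.} For $K$ in $\mathcal K=\{\df_0,2\df_0,4\df_0,\dots\}\cap[1,2n]$, let
\[
\hat\theta^K=\big(\soft(Q_j,t_{j,K})\big)_{0\le j\le J},\qquad t_{j,K}=2\sqrt{\log_+(\df_j/K)},\qquad \omega_K=3\sqrt{K/n}.
\]
For such arrays, $\|\cdot\|_n^2$ is $n^{-1}$ times the sum of all squared entries. Let $\hat K$ minimize $a_K+2\omega_K$ over $\mathcal K$, where
\[
a_K=\max_{K'\in\mathcal K,\,K'\ge K}\big(\|\hat\theta^{K'}-\hat\theta^K\|_n-2\omega_{K'}\big)_+ .
\]

\item[(3)] \emph{Threshold the top band.} Let $(N_lu)_i$ be the mean of $u$ over the $2^l$ design points nearest to $X_i$, with ties broken by index. Thus $N_0=I$. Put $T=I-Q_{J+1}$. For a depth $m\ge0$, write $Q_{J+1}=\sum_{l=0}^mR_l$ with $R_l=N_l-N_{l+1}$ for $l<m$ and $R_m=N_m-T$. Let
\[
\hat\theta_*=\sum_{l=0}^m\soft(R_l,t_*),\qquad t_*=2\sqrt{\log n}.
\]

\item[(4)] \emph{Reconstruct.} Output $\hat f=\sum_{j=0}^JQ_j\hat\theta^{\hat K}_j+Q_{J+1}\hat\theta_*$.
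\end{itemize}
TLE is the choice $m=0$. In that case $R_0=Q_{J+1}$, so every filter is a function of $L$. TLE$^+$ is the choice $m=\lceil\log_2\log n\rceil$. It uses at most $2\log n$ neighbours of each point to resolve features narrower than $\epsilon$.

\subsection{$L_p$-fractional Sobolev spaces}
\begin{definition}
For $0<s<1$ and $1\le p<\infty$, let
\[
|f|_{s,p}^p:=\int_\X\int_\X\frac{|f(x)-f(y)|^p}{\|x-y\|^{d+sp}}\,dx\,dy .
\]
For $M>0$ and $1\le B\le\infty$, the ball $W^{s,p}(\X;M,B)$ consists of the Borel functions with $\|f\|_{L^p}^p+|f|_{s,p}^p\le M^p$ and $\sup|f|\le B$.
\end{definition}
Two examples on a domain of $\R^d$ show what is gained by taking $p<2$.

\smallskip\noindent\textbf{Example 1: Jumps.} A piecewise polynomial function with jumps along Lipschitz interfaces lies in $H^s$ only for $s<1/2$. The $L_2$ theory therefore gives the rate $n^{-1/(d+1)+o(1)}$. The same function lies in $W^{s,1}$ for all $s<1$. Theorem~\ref{main} then gives $n^{-2/3+o(1)}$ for $d=1$ and $n^{-1/d+o(1)}$ for $d\ge2$.

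\smallskip\noindent\textbf{Example 2: Spikes.} For $x_0\in\X$ and $d/2\le b<d$, the function $\|x-x_0\|^{-b}$ is not square integrable, so it lies in no $H^s$. It lies in $W^{s,1}$ for $s<1\wedge(d-b)$.

\section{Theoretical Results}
Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\X,g_{\min},g_{\max},\eta,\alpha,s,p$ and the constant $C_0$ below. They do not depend on $f,M,B,n,\epsilon$. We assume $n\ge3$ and write
\[
\ell_n:=\frac{\log n}{n},\qquad B_n:=B\wedge\sqrt{\log n},\qquad \varrho_n:=M^2(M^2n)^{-\frac{2s}{2s+d}} .
\]

\subsection{Assumptions}
\begin{itemize}
\item[(A1)] $\X\subset\R^{d'}$ is a finite union of bi-Lipschitz images of $(0,1)^d$, called charts. Integrals on $\X$ are taken with respect to $d$-dimensional Hausdorff measure.
\item[(A2)] $0<g_{\min}\le g\le g_{\max}<\infty$ on $\X$.
\item[(A3)] $\eta$ is nonnegative, bounded and measurable. It vanishes on $(1,\infty)$ and is bounded away from zero on $[0,1/2]$.
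\end{itemize}
Bounded Lipschitz domains satisfy (A1), and so do compact $C^1$ submanifolds without boundary. The setting of \cite{SBP} is thus included. We do not need $\X$ to be connected, or $g$ and $\eta$ to be continuous.

\subsection{Estimation error of the TLE algorithm}
\begin{theorem}\label{main}
Assume (A1)--(A3). There are $c_0,c_1>0$, depending only on $\X,g_{\min},g_{\max},\eta$, with the following property. Let
\begin{equation}\label{eps}
c_0\,\ell_n^{1/d}\le\epsilon\le c_1,
\end{equation}
and let $f\in W^{s,p}(\X;M,B)$ with $0<s<1$, $1\le p\le2$, $M>0$ and $1\le B\le\infty$.
\begin{itemize}
\item[(i)] The TLE estimator satisfies
\[
\E\|\hat f-f\|_n^2\le C\big\{\varrho_n+M^pB_n^{2-p}\epsilon^{sp}+n^{-1}\big\}.
\]
If $B<\infty$, the loss $\|\hat f-f\|_n^2$ obeys the same bound with probability at least
\[
1-ne^{-cn\epsilon^d}-3e^{-cn(M/B)^p\epsilon^{sp}}.
\]
\item[(ii)] If in addition $\epsilon\le C_0\ell_n^{1/d}$ for a constant $C_0$, the TLE$^+$ estimator satisfies
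\[
\E\|\hat f-f\|_n^2\le C\big\{\varrho_n+M^pB_n^{(2-\nu)_+}\ell_n^{sp/d}+n^{-1}\big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Take $\epsilon=c_0\ell_n^{1/d}$, which does not involve $s,p,M,B$. We have $sp/d>2s/(2s+d)$ exactly when $\nu>2$. So for fixed $M$ and large $n$, the bound in (ii) is of order $\mathcal R_n$. The same is true of the bound in (i) if $\nu>2$, or if $B$ is a fixed finite number.
\end{remark}

\begin{remark}
Let $p=2$ and $B=\infty$. The bandwidth condition of \cite[Theorem 3.1]{SBP} implies $M^2\epsilon^{2s}\lesssim\varrho_n$ for large $n$. Part (i) then gives the error bound of that theorem in expectation, without knowledge of $s$ or $M$. The failure probability stated there contains the term $Cn^2e^{-cn\epsilon^{d+4}}$. For fixed $M$ this term diverges, since the bandwidth condition forces $n\epsilon^{d+4}\to0$. Our proofs use no result of \cite{SBP}, and they do not require any eigenvector to converge.
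\end{remark}

The proof of Theorem~\ref{main} rests on the following estimate.

\begin{theorem}\label{loc}
Assume (A1)--(A3) and \eqref{eps}. There is an event $\Ev$, determined by the design, with $\PP(\Ev^c)\le ne^{-cn\epsilon^d}\le n^{-2}$, on which $\delta_i\asymp\epsilon^{-2}$ for all $i$ and the following holds. Let $F\in C^\infty(\R)$ vanish on $[1,\infty)$, let $r>d$ be an integer, and let $(2/\delta_{\min})^{1/2}\le h\le1$. Then for all $i,k$,
\[
|F(h^2L)_{ik}|\le\frac{C}{nh^d}\Big(1+\frac{\|X_i-X_k\|}{h}\Big)^{-r},
\]
where $C$ may also depend on $F$ and $r$.
\end{theorem}

\subsection{Lower bounds and minimax optimality}
The next theorem is stated in the same in-sample loss as Theorem~\ref{main}. Together they show that the minimax risk is of order $\mathcal R_n$, including its dependence on $M$ and $B$.

\begin{theorem}\label{lower}
Assume (A1) and (A2), and let $0<s<1$ and $1\le p\le2$. For each $M>0$ there is $n_0$ such that, for all $n\ge n_0$ and $1\le B\le\infty$,
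\[
\inf_{\hat f}\ \sup_{f\in W^{s,p}(\X;M,B)}\E\|\hat f-f\|_n^2\ge c\,\mathcal R_n .
\]
\end{theorem}

\begin{theorem}\label{pcr}
Assume (A1) and (A2). Fix $0<s<1$, $1\le p<2$, $M>0$ and $1\le B\le\infty$. Let $s'=s-d(1/p-1/2)$. Put $s_*=s'\vee(sp/2)$ if $B<\infty$, and $s_*=s'\vee0$ if $B=\infty$. There is $c_M>0$ such that, for large $n$ and for any kernel and bandwidth chosen from the design,
\[
\sup_{f\in W^{s,p}(\X;M,B)}\E\min_{0\le K\le n}\|\Pi_KY-f\|_n^2\ge c_M\,n^{-\frac{2s_*}{2s_*+d}} .
\]
\end{theorem}

\begin{remark}
This bound exceeds $\mathcal R_n$ by a power of $n$ in every case. For $\nu>2$ the reason is that $s_*<s$. For $\nu\le2$ its exponent is $sp/(sp+d)$ or $0$, and both are less than $sp/d$. For the $L_1$ spaces asked about in \cite{SBP} and $d\ge2$, the comparison is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Class & Minimax risk (attained by TLE$^+$) & Lower bound for PCR-FLE\\
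\midrule
$W^{s,1}$, $B<\infty$ & $(\log n/n)^{s/d}$ & $n^{-s/(s+d)}$\\
$W^{s,1}$, $B=\infty$ & $n^{-s/d}\sqrt{\log n}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\section{Discussion}
We determined the minimax in-sample risk over all $L_p$-fractional Sobolev balls with $0<s<1$ and $1\le p\le2$, and attained it with one estimator on one graph. This settles the two questions at the end of \cite{SBP}. The results are theoretical, and they assume Gaussian noise of known variance. Two problems remain.
\begin{itemize}
\item When $B=\infty$ and $\nu\le2$, our bound for the purely spectral estimator exceeds the minimax risk by the factor $(\log n)^{sp/d}$. We do not know whether this factor can be removed without the nearest-neighbour step.
\item Our proof uses only that the band filters annihilate constants. Orders $s>1$ with $p<2$ would require further cancellation.
\end{itemize}

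\begin{thebibliography}{99}\small
\bibitem{Carne} T. K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} 109, 1985.
\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} 17, 1982.
\bibitem{CKP} T. Coulhon, G. Kerkyacharian and P. Petrushev. Heat kernel generated frames in the setting of Dirichlet spaces. \emph{J. Fourier Anal. Appl.} 18, 2012.
\bibitem{ALM} M. del \'Alamo, H. Li and A. Munk. Frame-constrained total variation regularization for white noise regression. arXiv:1807.02038.
\bibitem{DJu} B. Delyon and A. Juditsky. On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.} 3, 1996.
\bibitem{DJ94} D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99, 1994.
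\bibitem{DJ98} D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 1998.
\bibitem{GB} F. G\"obel and G. Blanchard. Volume doubling condition and a local Poincar\'e inequality on unweighted random geometric graphs. arXiv:1907.03192.
\bibitem{GBL} F. G\"obel, G. Blanchard and U. von Luxburg. Construction of tight frames on graphs and application to denoising. arXiv:1408.4012.
\bibitem{GL11} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 2011.
\bibitem{GL14} A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\R^d$. \emph{Probab. Theory Related Fields} 159, 2014.
\bibitem{GBT} A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
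\bibitem{HVG} D. Hammond, P. Vandergheynst and R. Gribonval. Wavelets on graphs via spectral graph theory. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
\bibitem{Hed} L. I. Hedberg. On certain convolution inequalities. \emph{Proc. Amer. Math. Soc.} 36, 1972.
\bibitem{HGT} A. J. Hu, A. Green and R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.
\bibitem{L15} O. Lepski. Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.} 43, 2015.
\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.} 80, 1958.
\bibitem{RR} P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.
\bibitem{SWT} V. Sadhanala, Y.-X. Wang and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. \emph{NeurIPS}, 2016.
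\bibitem{SBP0} Z. Shi, K. Balasubramanian and W. Polonik. Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. arXiv:2311.00140.
\bibitem{SBP} Z. Shi, K. Balasubramanian and W. Polonik. Minimax optimal nonsmooth nonparametric regression via fractional Laplacian eigenmaps. arXiv:2402.14985.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{loc}}
We write $|u|_1$ and $|u|_2$ for the unnormalized norms on $\R^n$. For $x\in\X$, let $\mathbb B(x,\rho)=\{y\in\X:\|y-x\|<\rho\}$. By (A1), this ball has measure $\lesssim\rho^d$ for all $\rho$, and measure $\gtrsim\rho^d$ for $\rho\le1\vee\operatorname{diam}\X$.

Partition $(0,1)^d$ into $q^d$ equal cubes, and call their images in the charts \emph{cells}. We take $q\asymp1/\epsilon$ to be a power of two, large enough that the union of two equal or face-adjacent cells of one chart has diameter at most $\epsilon/2$. Each cell has probability $\asymp\epsilon^d$. Let $\Ev$ be the event that every cell contains between half and twice its expected number of design points. If $c_0$ is large, Chernoff's bound gives
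\[
\PP(\Ev^c)\le C\epsilon^{-d}e^{-cn\epsilon^d}\le ne^{-cn\epsilon^d}\le n^{-2}.
\]
A ball of radius $\rho\ge\epsilon$ meets $O(\rho^d/\epsilon^d)$ cells. Hence, on $\Ev$,
\begin{equation}\label{count}
\#\{i:X_i\in\mathbb B(x,\rho)\}\lesssim n(\rho\vee\epsilon)^d,\qquad d_i\asymp n\epsilon^d,\qquad \delta_i\asymp\epsilon^{-2}.
\end{equation}
We take $c_1\le1$ so small that $\delta_{\min}\ge2$ on $\Ev$. Then $4^J\le\delta_{\min}/2$ and $2^{-J}\asymp\epsilon$. The rest of this section is deterministic and takes place on $\Ev$. We begin with two lemmas.

\begin{lemma}[Nash inequality]\label{nash}
There is $C_1\ge2$ such that, for $\epsilon\le\rho\le1$ and $u\in\R^n$,
\[
|u|_2^2\le C_1\rho^2\,u^\top Lu+C_1(n\rho^d)^{-1}|u|_1^2 .
\]
\end{lemma}
\begin{proof}
Fix a chart. Let $I_z$ index the design points in its cell $z$, and let $\bar u_z$ be the mean of $u$ on $I_z$. The mean of $(u_i-u_k)^2$ over $I_z\times I_{z'}$ is at least $(\bar u_z-\bar u_{z'})^2$. For $z=z'$ it equals twice the variance of $u$ on $I_z$. If $z$ and $z'$ are equal or adjacent, all these pairs have $w_{ik}\gtrsim1$. Since $u^\top Lu=(2n\epsilon^{d+2})^{-1}\sum_{i,k}w_{ik}(u_i-u_k)^2$ and $|I_z|\asymp n\epsilon^d$, we obtain
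\begin{equation}\label{cells}
\sum_z\sum_{i\in I_z}(u_i-\bar u_z)^2+n\epsilon^d\sum_{z\sim z'}(\bar u_z-\bar u_{z'})^2\lesssim\epsilon^2u^\top Lu .
\end{equation}
Choose a power of two $l$ with $1\le l\le q$ and $l\asymp\rho/\epsilon$. Group the cells into cubical blocks of $l^d$ cells. For $l\ge2$, the grid $\{1,\dots,l\}^d$ has spectral gap $4\sin^2(\pi/(2l))\ge l^{-2}$. Applying this in each block gives
\[
\sum_z\bar u_z^2\le l^2\sum_{z\sim z'}(\bar u_z-\bar u_{z'})^2+l^{-d}\Big(\sum_z|\bar u_z|\Big)^2,
\]
which also holds trivially for $l=1$. Multiply by $n\epsilon^d$, and use \eqref{cells} together with $\sum_z|\bar u_z|\lesssim|u|_1/(n\epsilon^d)$. The sum of $u_i^2$ over the chart is then at most a constant times $l^2\epsilon^2u^\top Lu+(n\epsilon^dl^d)^{-1}|u|_1^2$. Summing over the charts completes the proof.
\end{proof}

Let $\pi_i=(w_{ik}/d_i)_{k\le n}$ be the law of one step of the random walk started at $i$.

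\begin{lemma}[Local Weyl bound]\label{weyl}
For $0<h\le1$ and $r>d$, we have $\pi_i^\top(I+h\sqrt L)^{-r}\pi_i\le C_r(nh^d)^{-1}$.
\end{lemma}
\begin{proof}
Let $u_t=e^{-tL}\pi_i$ and $y(t)=|u_t|_2^2$. The matrix $e^{-tL}$ is symmetric and stochastic, so $|u_t|_1=1$. Also $y'=-2u_t^\top Lu_t$, and $y(t)\le y(0)\lesssim(n\epsilon^d)^{-1}$ by \eqref{count}.

Put $a^2=2/(C_1d)\le1$ and $t_0=\epsilon^2/a^2$. For $t_0\le t\le1$, Lemma~\ref{nash} with $\rho=a\sqrt t$ gives
\[
y'(t)\le-\frac dt\Big(y(t)-\frac{C}{nt^{d/2}}\Big),\qquad\text{hence}\qquad (t^dy(t))'\le\frac{Cd\,t^{d/2-1}}{n}.
\]
Integrating from $t_0$ yields $y(t)\lesssim(nt^{d/2})^{-1}$. For $t\le t_0$ this bound follows from $y(t)\le y(0)$. Therefore, for $\Lambda\ge1$,
\[
\pi_i^\top\one_{[0,\Lambda]}(L)\pi_i\le e^2y(1/\Lambda)\lesssim\Lambda^{d/2}/n .
\]
The claim follows from $(1+h\sqrt\lambda)^{-r}\le2^r\sum_{b\ge0}2^{-br}\one\{\lambda\le4^b/h^2\}$ and $r>d$.
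\end{proof}

\begin{proof}[Proof of Theorem~\ref{loc}]
In this proof, constants may depend on $F$ and $r$.

\emph{Step 1: replacing point masses by one step of the walk.} For the coordinate vector $e_i$ we have $Le_i=\delta_i(e_i-\pi_i)$, that is, $\pi_i=(I-L/\delta_i)e_i$. Hence
\begin{equation}\label{ident}
F(h^2L)_{ik}=\pi_i^\top G(h^2L)\pi_k,\qquad G(x):=\frac{F(x)}{\big(1-\frac{x}{h^2\delta_i}\big)\big(1-\frac{x}{h^2\delta_k}\big)},
\end{equation}
with $G=0$ on $[1,\infty)$. Both factors in the denominator are at least $1/2$ on $[0,1]$. So $G$ is smooth on $[0,\infty)$, and each of its derivatives is bounded uniformly in $i,k,h$.

\emph{Step 2: weighted polynomial approximation.} The spectrum of $L$ lies in $[0,\bar\lambda]$, where $\bar\lambda=2\max_i\delta_i$. Put $\gamma=h\bar\lambda^{1/2}$, so that $2\le\gamma\lesssim h/\epsilon$. We claim that for every $R\ge1$ there is a polynomial $P$ of degree at most $\gamma R$ with
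\begin{equation}\label{poly}
|G(h^2\lambda)-P(\lambda)|\lesssim R^{-r}(1+h\sqrt\lambda)^{-r},\qquad 0\le\lambda\le\bar\lambda .
\end{equation}
Let $H(x)=G\big(\gamma^2\sin^2\frac{x}{2\gamma}\big)$ for $|x|\le\pi\gamma$, and $H(x)=0$ otherwise. On that interval $\gamma\sin\frac{|x|}{2\gamma}\ge|x|/\pi$. Thus $H$ is even, smooth and supported in $[-\pi,\pi]$, and each of its derivatives is bounded uniformly in $\gamma$.

Fix an even smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $H_R$ have Fourier transform $\widehat H\,\chi(\cdot/R)$. The derivatives of $\widehat H\,(1-\chi(\cdot/R))$ of order at most $r$ have $L^1$ norm $O(R^{-r})$, because $\widehat H$ and its derivatives decay rapidly. Consequently
\[
|H(x)-H_R(x)|\lesssim R^{-r}(1+|x|)^{-r}.
\]
By Poisson summation, $\sum_{b\in\mathbb Z}H_R(\gamma(\vartheta+2\pi b))$ is an even trigonometric polynomial in $\vartheta$ of degree at most $\gamma R$. It therefore equals $P(\lambda)$, where $\lambda=\bar\lambda\sin^2(\vartheta/2)$ and $P$ is a polynomial of degree at most $\gamma R$. For $|\vartheta|\le\pi$, the same sum with $H$ in place of $H_R$ equals $G(h^2\lambda)$. The difference is at most a constant times
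\[
R^{-r}\sum_{b\in\mathbb Z}(1+\gamma|\vartheta+2\pi b|)^{-r}\lesssim R^{-r}(1+\gamma|\vartheta|)^{-r}.
\]
Since $\gamma|\vartheta|\ge h\sqrt\lambda$, this proves \eqref{poly}.

\emph{Step 3: finite propagation.} Edges have length at most $\epsilon$. So $\pi_i^\top P(L)\pi_k=0$ when $\|X_i-X_k\|>(\gamma R+2)\epsilon$. Moreover $(\gamma R+2)\epsilon\le C_2Rh$ for a constant $C_2$.

If $\|X_i-X_k\|\ge2C_2h$, take $R=\|X_i-X_k\|/(2C_2h)$. Otherwise take $R=1$ and $P=0$, for which \eqref{poly} is immediate. In both cases we may subtract $P(L)$ from $G(h^2L)$ in \eqref{ident}. The Cauchy--Schwarz inequality in the eigenbasis of $L$ and Lemma~\ref{weyl} then give
\[
|F(h^2L)_{ik}|\lesssim R^{-r}\max_l\pi_l^\top(I+h\sqrt L)^{-r}\pi_l\lesssim R^{-r}(nh^d)^{-1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{main}}
We first prove an oracle inequality, then bound the band coefficients of $f$, and finally combine the two. Define the bias terms
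\begin{align*}
b_K^2&=\frac1n\sum_{j=0}^J\sum_{i=1}^n\min\{|(Q_jf)_i|,\,2t_{j,K}\sigma_i(Q_j)\}^2,&
\beta_i&=\sum_{l=0}^m\min\{|(R_lf)_i|,\,2t_*\sigma_i(R_l)\}.
\end{align*}

\begin{lemma}[Oracle inequality]\label{oracle}
Fix any design and any $f$. Both TLE and TLE$^+$ satisfy
\[
\|\hat f-f\|_n^2\le C\Big\{\min_{K\in\mathcal K}\Big(b_K^2+\frac Kn\Big)+\|\beta\|_n^2+\frac{\Xi}{n}\Big\},
\]
where $\Xi\ge0$ and $\E[\Xi\mid X]\le C$. For TLE we also have $\PP(\Xi>C(1+t)\mid X)\le2e^{-t}$ for $t\ge0$. Here $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\theta=(Q_jf)_{j\le J}$. Since $\sum_jQ_j^2=I$, the map $u\mapsto(Q_ju)_{j\le J+1}$ is an isometry, and its adjoint is a contraction. Hence
\begin{equation}\label{pars}
\|\hat f-f\|_n^2\le\|\hat\theta^{\hat K}-\theta\|_n^2+\|\hat\theta_*-Q_{J+1}f\|_n^2 .
\end{equation}
Write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$. Soft thresholding is the $1$-Lipschitz map $x\mapsto x-[x]_\tau$. Apply it to $x+e$. If $|e|\le\tau$, the error in estimating $x$ is $[e]_\tau-[x+e]_\tau$, of size at most $\min\{|x|,2\tau\}$. For general $e$, the error is therefore at most
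\begin{equation}\label{softineq}
\min\{|x|,2\tau\}+(|e|-\tau)_+ .
\end{equation}
We will also use $\E(|\xi_1|-t)_+^2=2\int_0^\infty u^2\varphi(u+t)\,du\le e^{-t^2/2}$, where $\varphi$ is the standard normal density.

\emph{Noise in the lower bands.} By \eqref{softineq}, $\|\hat\theta^K-\theta\|_n\le b_K+Z_K$, where
\[
Z_K^2=\frac1n\sum_{j\le J}\sum_i\big(|(Q_j\xi)_i|-t_{j,K}\sigma_i(Q_j)\big)_+^2 .
\]
With $\df_{-1}=0$, we have $\sum_i\sigma_i(Q_j)^2=\df_j-\df_{j-1}$. Thus
\[
\E[Z_K^2\mid X]\le\frac1n\sum_{j\le J}(\df_j-\df_{j-1})\Big(1\wedge\frac K{\df_j}\Big)^2\le\frac1n\int_0^\infty\Big(1\wedge\frac Kx\Big)^2dx=\frac{2K}n .
\]
The variable $Z_K$ is an $n^{-1/2}$-Lipschitz function of $\xi$. Gaussian concentration and $2\sqrt2<3$ give $\PP(Z_K>\omega_K+\sqrt{2t/n}\mid X)\le e^{-K-t}$. Since $\sum_{K\in\mathcal K}e^{-K}<1$, the variable $\Delta=\max_K(Z_K-\omega_K)_+$ satisfies $\PP(n\Delta^2>2t\mid X)\le e^{-t}$.

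\emph{Selection of $K$.} The bias $b_K$ is nonincreasing in $K$ and $\omega_K$ is increasing, so $a_K\le2b_K+2\Delta$. Fix $K\in\mathcal K$. If $\hat K\ge K$, then
\[
\|\hat\theta^{\hat K}-\hat\theta^K\|_n\le a_K+2\omega_{\hat K}\le2a_K+2\omega_K .
\]
If $\hat K<K$, the same norm is at most $a_{\hat K}+2\omega_K\le a_K+4\omega_K$. In both cases,
\[
\|\hat\theta^{\hat K}-\theta\|_n\le5(b_K+\omega_K+\Delta).
\]

\emph{The top band.} By \eqref{softineq}, $\|\hat\theta_*-Q_{J+1}f\|_n\le\|\beta\|_n+Z_*$, where
\[
Z_*=\sum_{l=0}^m\Big(\frac1n\sum_i\big(|(R_l\xi)_i|-t_*\sigma_i(R_l)\big)_+^2\Big)^{1/2}.
\]
Since $\sigma_i(R_l)\le2$, we have $\E[Z_*^2\mid X]\le4(m+1)^2n^{-2}\le C/n$. For $m=0$, the variable $Z_*$ is $n^{-1/2}$-Lipschitz in $\xi$, so $\PP(nZ_*^2>C(1+t)\mid X)\le e^{-t}$. The lemma follows from \eqref{pars} with $\Xi=n(\Delta^2+Z_*^2)$.
\end{proof}

Put $\kappa_j(x,y)=2^{jd}(1+2^j\|x-y\|)^{-d-3}$. For $j\le J$, the matrices $Q_j$, $Q_j^2$ and $\cos^2\alpha_j$ have the form $F(4^{-j}L)$, with $F$ from a fixed finite set of functions as in Theorem~\ref{loc}. The same holds for $T$ and $T^2$ with $j=J$. So on $\Ev$, for $0\le j\le J$,
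\begin{gather}
|(Q_j)_{ik}|\lesssim\kappa_j(X_i,X_k)/n,\qquad |T_{ik}|\lesssim\kappa_J(X_i,X_k)/n,\qquad \sup_{y\in\X}\frac1n\sum_k\kappa_j(y,X_k)\lesssim1,\label{kern}\\
\sigma_i(Q_j)^2\lesssim2^{jd}/n,\qquad \sigma_i(T)^2\lesssim(n\epsilon^d)^{-1},\qquad \df_j\le C_32^{jd}.\label{var}
\end{gather}
The last bound in \eqref{kern} follows from \eqref{count} by summing over dyadic annuli.

Let $h_l=(2^l/n)^{1/d}$. We measure the roughness of $f$ at $X_i$ by
\[
A_i=\max_{1\le j\le J+1}2^{js}|(Q_jf)_i|,\qquad A_i'=\max_{0\le l\le m}h_l^{-s}|(R_lf)_i|,
\]
and set $U=n^{-1}\sum_iA_i^p$ and $U'=n^{-1}\sum_i(A_i')^p$.

\begin{lemma}[Size of the coefficients]\label{coef}
Let $f\in W^{s,p}(\X;M,B)$.
\begin{itemize}
\item[(a)] $\E[U\one_\Ev]\lesssim M^p$. If $B<\infty$, then $\PP(\Ev\cap\{U>CM^p\})\le e^{-cn(M/B)^p\epsilon^{sp}}$.
\item[(b)] In the setting of Theorem~\ref{main}(ii), $\E[U'\one_\Ev]\lesssim M^p$.
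\end{itemize}
\end{lemma}
\begin{proof}
(a) Work on $\Ev$, and let $\Gamma_j(x)=\int_\X\kappa_j(x,y)|f(x)-f(y)|^p\,dy$. Let $1\le j\le J$ and $y\in\mathbb B(X_i,2^{-j})$. The matrix $Q_j$ annihilates constants, and $\kappa_j(X_i,\cdot)\asymp\kappa_j(y,\cdot)$. So \eqref{kern} and Jensen's inequality give
\[
|(Q_jf)_i|^p=\Big|\sum_k(Q_j)_{ik}\big(f(X_k)-f(y)\big)\Big|^p\lesssim\frac1n\sum_k\kappa_j(y,X_k)|f(X_k)-f(y)|^p .
\]
Average over $y\in\mathbb B(X_i,2^{-j})$ and then over $i$. These balls have measure $\asymp2^{-jd}$, and by \eqref{count} each $y$ lies in $O(n2^{-jd})$ of them. Hence
\[
\frac1n\sum_i|(Q_jf)_i|^p\lesssim\frac1n\sum_k\Gamma_j(X_k).
\]
For the top band, write $(Q_{J+1}f)_i=f(X_i)-f(y)-\sum_kT_{ik}(f(X_k)-f(y))$ and average over $y\in\mathbb B(X_i,2^{-J})$. The average of $|f(X_i)-f(y)|^p$ is $\lesssim\Gamma_J(X_i)$. So the same bound holds for $Q_{J+1}$, with $\Gamma_J$ on the right.

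Let $\Gamma=\sum_j2^{jsp}\Gamma_j$, summed over the deterministic range $1\le2^j\le C/\epsilon$, which contains $0,\dots,J$ on $\Ev$. We have shown that $U\lesssim n^{-1}\sum_k\Gamma(X_k)$ on $\Ev$. Since $sp<3$,
\[
\sum_{j\ge0}2^{jsp}\kappa_j(x,y)\lesssim\|x-y\|^{-d-sp},
\]
and therefore $\E\Gamma(X_1)\lesssim|f|_{s,p}^p\le M^p$. Also $0\le\Gamma\lesssim B^p\epsilon^{-sp}$. The multiplicative Chernoff bound for the i.i.d.\ variables $\Gamma(X_k)$ gives the second claim.

(b) We have $R_l=(N_l-I)-(N_{l+1}-I)$ for $l<m$, and $R_m=(N_m-I)+Q_{J+1}$. On $\Ev$, $h_m\asymp\epsilon\asymp2^{-J}$. Thus
\[
(A_i')^p\lesssim A_i^p+\sum_{l\le m}h_l^{-sp}|(N_lf)_i-f(X_i)|^p .
\]
Let $\mathrm{rk}_{ik}$ be the rank of $X_k$ when the design is ordered by distance from $X_i$. By Jensen's inequality, the last sum is at most
\begin{equation}\label{rank}
\sum_{k\ne i}|f(X_k)-f(X_i)|^p\sum_{l:\,2^l\ge\mathrm{rk}_{ik}}2^{-l}h_l^{-sp}\lesssim n^{sp/d}\sum_{k\ne i}\frac{|f(X_k)-f(X_i)|^p}{\mathrm{rk}_{ik}^{1+sp/d}} .
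\end{equation}
Given $X_i=x$ and $X_k=y$, the rank exceeds the number of other design points in $\mathbb B(x,\|x-y\|)$. That number is binomial with mean $\mu\gtrsim n\|x-y\|^d$. By Chernoff's bound, the conditional mean of $\mathrm{rk}_{ik}^{-1-sp/d}$ is at most
\[
(\mu/2)^{-1-sp/d}+e^{-\mu/8}\lesssim n^{-1-sp/d}\|x-y\|^{-d-sp}.
\]
So \eqref{rank} has expectation $\lesssim|f|_{s,p}^p$. Together with (a), this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $A\ge0$, let $\Psi_A(h)=\min\{Ah^s,(\ell_nh^{-d})^{1/2}\}$. For $A>0$, the two terms cross at the value $(A^p\ell_n^{sp/d})^{1/\nu}$, and $\Psi_A$ decays like a power of $h$ on both sides of the crossing. So if $h$ runs over a geometric sequence of ratio $2$ or $2^{1/d}$, then for fixed $\mu>0$,
\begin{equation}\label{hed}
\sum_h\Psi_A(h)^\mu\lesssim\big(A^p\ell_n^{sp/d}\big)^{\mu/\nu}.
\end{equation}
Steps 1--3 take place on $\Ev$.

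\emph{Step 1: the lower bands.} We claim that
\begin{equation}\label{low}
\min_{K\in\mathcal K}\Big(b_K^2+\frac Kn\Big)\lesssim\Big(1+\frac U{M^p}\Big)\big(\varrho_n+M^p\ell_n^{sp/d}+n^{-1}\big).
\end{equation}
Suppose first that $\nu>2$, that is, $sp>d(1-p/2)$. Let $j_0$ be the least nonnegative integer with $2^{j_0(2s+d)}\ge M^2n$. Then
\[
M^22^{-2j_0s}\le2^{j_0d}/n\lesssim\varrho_n+n^{-1}.
\]
Let $K$ be the least element of $\mathcal K$ that is at least $\min\{C_32^{j_0d},n\}$. By \eqref{var} and $\df_j\le n$, we have $K\lesssim2^{j_0d}$ and $t_{j,K}^2\lesssim(j-j_0)_+$. In particular, the bands $j\le j_0$ do not contribute to $b_K$. Using $\min\{x,y\}^2\le x^py^{2-p}$, we get
\[
b_K^2\lesssim U\sum_{j>j_0}2^{-jsp}\Big(\frac{(j-j_0)2^{jd}}n\Big)^{1-p/2}\lesssim U\,2^{-j_0sp}\Big(\frac{2^{j_0d}}n\Big)^{1-p/2}\le\frac U{M^p}\,\frac{2^{j_0d}}n .
\]
This proves \eqref{low} for $\nu>2$.

Now suppose that $\nu\le2$, and take $K=\df_0\le C_3$. Then $t_{0,K}=0$ and $t_{j,K}\le t_*$. By \eqref{var}, the $(j,i)$ term of $b_K^2$ is $\lesssim\Psi_{A_i}(2^{-j})^2$ for $1\le j\le J$. In this range $\Psi_{A_i}(2^{-j})^2\le\ell_n2^{Jd}\lesssim1$, so the exponent $2$ may be lowered to $\nu$ at the cost of a constant. Now \eqref{hed} with $\mu=\nu$ gives $b_K^2\lesssim U\ell_n^{sp/d}$, and \eqref{low} follows.

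\emph{Step 2: the top band for TLE.} By \eqref{kern}, the rows of $T$ have bounded $\ell_1$ norm, so $|(Q_{J+1}f)_i|\lesssim B$. Hence $\beta_i\lesssim\min\{A_i\epsilon^s,B_n\}$, and
\begin{equation}\label{top0}
\|\beta\|_n^2\lesssim U\,B_n^{2-p}\epsilon^{sp}.
\end{equation}

\emph{Step 3: the top band for TLE$^+$.} We have $\sigma_i(N_l)^2=2^{-l}$ and $2^m\asymp\log n\asymp n\epsilon^d$. So \eqref{var} gives, for all $l\le m$,
\[
t_*\sigma_i(R_l)\lesssim(2^{-l}\log n)^{1/2}=(\ell_nh_l^{-d})^{1/2}\le\sqrt{\log n}.
\]
Also $|(R_lf)_i|\lesssim B$. Therefore $\beta_i\lesssim\sum_{l\le m}\min\{\Psi_{A_i'}(h_l),B_n\}$.

If $\nu\le2$, bound each term by $\Psi_{A_i'}(h_l)^{\nu/2}B_n^{1-\nu/2}$ and apply \eqref{hed} with $\mu=\nu/2$. If $\nu>2$, bound it by $(A_i'h_l^s)^{p/2}(\ell_nh_l^{-d})^{(2-p)/4}$. The latter is proportional to $h_l^{d(\nu-2)/4}$, so the sum is at most a constant times its last term, where $h_m^d\asymp\ell_n$. In both cases,
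\begin{equation}\label{top1}
\|\beta\|_n^2\lesssim U'\,B_n^{(2-\nu)_+}\ell_n^{sp/d}.
\end{equation}

\emph{Step 4: conclusion.} For every design, the largest $K\in\mathcal K$ lies in $[n,2n]$ and has $b_K=0$, while $\beta_i\le4(m+1)t_*$. By Lemma~\ref{oracle}, the conditional risk is always at most $C(m+1)^2\log n\lesssim n$. So $\Ev^c$ contributes $O(1/n)$ to the risk.

On $\Ev$, insert \eqref{low} and either \eqref{top0} or \eqref{top1} into Lemma~\ref{oracle}, and take expectations using Lemma~\ref{coef}. Since $B_n\ge1$ and $\ell_n^{1/d}\lesssim\epsilon$, this gives the risk bounds in (i) and (ii).

For the probability statement in (i), take $t=nM^p\epsilon^{sp}$. The same inequalities bound the loss on $\Ev\cap\{U\le CM^p\}\cap\{\Xi\le C(1+t)\}$. By Lemmas~\ref{oracle} and~\ref{coef}(a) and $B\ge1$, this event has the stated probability.
\end{proof}

\section{Proofs of Theorems~\ref{lower} and~\ref{pcr}}
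Both proofs use the same prior. For small $h$, choose $m_h\asymp h^{-d}$ points $x_z\in\X$ at mutual distance at least $2h$. Let $\phi_z(x)=(1-\|x-x_z\|/h)_+$. Given an integer $1\le N\le m_h$, form $k=\lfloor m_h/N\rfloor$ groups of $N$ indices and discard the rest, so that $kN\asymp h^{-d}$. Independently in each group $u$, draw a uniform index $z_u$ and an independent uniform sign $\zeta_u$. For a height $a>0$, put
\[
f=a\sum_{u=1}^k\zeta_u\phi_{z_u}.
\]
This function vanishes outside a set of measure $O(1/N)$, and $|f(x)-f(y)|\le2a(1\wedge\|x-y\|/h)$. Summing over dyadic annuli and using $0<s<1$ gives
\[
\int_\X\frac{(1\wedge\|x-y\|/h)^p}{\|x-y\|^{d+sp}}\,dy\lesssim h^{-sp}.
\]
Thus $\|f\|_{L^p}^p+|f|_{s,p}^p\lesssim a^ph^{-sp}/N$. For a small constant $c_2$, the prior is therefore supported on $W^{s,p}(\X;M,B)$ whenever
\begin{equation}\label{member}
a\le B\qquad\text{and}\qquad a^p\le c_2M^pNh^{sp}.
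\end{equation}

The variable $|\phi_z|_2^2=\sum_i\phi_z(X_i)^2$ has mean $\mu_z\asymp nh^d$ and variance at most $\mu_z$. Call $z$ \emph{typical} if $\mu_z/2\le|\phi_z|_2^2\le3\mu_z/2$. By Chebyshev's inequality, there is a constant $C_4$ such that each $z$ is typical with probability at least $3/4$ when $nh^d\ge C_4$. All choices of $h$ below satisfy this for large $n$.

\begin{lemma}\label{fano}
There is $c_3>0$ such that, if $N\ge8$, $nh^d\ge C_4$ and $a^2nh^d\le c_3\log N$, then every estimator has Bayes risk $\gtrsim a^2/N$ under this prior.
\end{lemma}
\begin{proof}
Fix a group $u$. By Markov's inequality, it has $N'\ge N/2$ typical indices with probability at least $1/2$. Given such a design, $z_u$ is typical with probability at least $1/2$. Condition on such a design, on $z_u$ being typical, on all signs, and on the indices of the other groups. Then $z_u$ is uniform on $N'\ge4$ values.

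Consider the Kullback--Leibler divergence of each of the $N'$ laws of $Y$ from the law with the bump of group $u$ removed. It equals $a^2|\phi_z|_2^2/2$, which is at most $\frac14\log N'$ if $c_3$ is small. By Fano's inequality, any rule misidentifies $z_u$ with probability at least $1-\frac14-\frac{\log2}{\log N'}\ge\frac14$.

On the design points in the balls $\mathbb B(x_z,h)$ of this group, any two candidates are at squared Euclidean distance $\gtrsim a^2nh^d$. So the expected sum of squared errors over these points is $\gtrsim a^2nh^d$. The balls of different groups are disjoint. Summing over $u$ and dividing by $n$ gives a risk $\gtrsim ka^2h^d\asymp a^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
If $\nu>2$, take $N=8$, $h=(M^2n)^{-1/(2s+d)}$ and $a=cMh^s$. Then $a^2nh^d=c^2$. For small $c$ and large $n$, both \eqref{member} and the conditions of Lemma~\ref{fano} hold. The risk is $\gtrsim M^2h^{2s}=\mathcal R_n$.

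If $\nu\le2$, take
\[
h^d=C_4\ell_n/B_n^2,\qquad a=cB_n,\qquad N=\big\lceil a^p/(c_2M^ph^{sp})\big\rceil ,
\]
with $c\le1$. Then $nh^d\ge C_4$ and \eqref{member} holds. Uniformly in $B$, we have $N=n^{sp/d+o(1)}$ and $m_h=n^{1+o(1)}$. Since $\nu\le2$ implies $sp/d\le1/2$, we get $8\le N\le m_h$ for large $n$. Also $a^2nh^d=c^2C_4\log n\le c_3\log N$ for small $c$ and large $n$. By Lemma~\ref{fano}, the risk is at least a constant times
\[
a^2/N\asymp M^pB_n^{2-p}h^{sp}\asymp M^pB_n^{2-\nu}\ell_n^{sp/d}=\mathcal R_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pcr}]
Here constants may depend on $M$. Let $K_0=\lfloor kN/4\rfloor$ and $V=|(I-\Pi_{K_0})f|_2^2$. The projections are nested, so for every $K$,
\[
|\Pi_KY-f|_2^2=|\Pi_K\xi|_2^2+|(I-\Pi_K)f|_2^2\ge\min\{|\Pi_{K_0}\xi|_2^2,\,V\}.
\]
Because of the random signs, $\E[V\mid X]=(a^2/N)\sum_z|(I-\Pi_{K_0})\phi_z|_2^2$.

Let $\mathcal T$ be the set of typical indices. The vectors $\phi_z/|\phi_z|_2$, $z\in\mathcal T$, are orthonormal, and $\Pi_{K_0}$ has rank $K_0$. Hence
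\[
\sum_{z\in\mathcal T}\frac{|(I-\Pi_{K_0})\phi_z|_2^2}{|\phi_z|_2^2}\ge|\mathcal T|-K_0 .
\]
Since $\E|\mathcal T|\ge3kN/4$, it follows that $\E V\gtrsim a^2n/N$.

On the other hand, $V\le a^2\#\{i:f(X_i)\ne0\}$. Given $f$, this count is binomial with mean $O(n/N)$, and $n/N\gtrsim nh^d\gtrsim1$. Thus $\E V^2\lesssim(a^2n/N)^2$. By the Paley--Zygmund inequality, $V\gtrsim a^2n/N$ with probability bounded below. The variable $|\Pi_{K_0}\xi|_2^2$ is $\chi^2_{K_0}$ and independent of $(X,f)$. Under the prior, therefore,
\begin{equation}\label{pcrlow}
\E\min_K\|\Pi_KY-f\|_n^2\gtrsim\min\{a^2/N,\ (nh^d)^{-1}\}.
\end{equation}

Take $h=(C_4/n)^{1/(2s_*+d)}$, so that $nh^d\ge C_4$ and $(nh^d)^{-1}\asymp h^{2s_*}$. Note that $sp/2>s'$ exactly when $sp<d$.

If $B<\infty$ and $sp<d$, take $a=c$ and $N=\lceil h^{-sp}\rceil$, which is at most $m_h$ for large $n$. Then \eqref{member} holds for small $c$.

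In all other cases, take $N=m_h$ and $a=ch^{s_*-d/2}$. Since $s_*\ge s'$, we have $a\le ch^{s-d/p}$, which gives the second condition in \eqref{member} for small $c$. The first condition is void if $B=\infty$. If $B<\infty$, then $sp\ge d$, so $a\le c\le B$.

Both choices give $a^2/N\asymp h^{2s_*}\asymp n^{-2s_*/(2s_*+d)}$, and \eqref{pcrlow} completes the proof.
\end{proof}

\end{document}
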